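# Evaluating Memoryless Policies in Generic POMDPs from Partial Models Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov model fitted to partially observed data, called a partial model, changes with the policy that collected the data. We show that this dependence can take the place of trajectories. We consider finite episodic POMDPs with deterministic observations and stationary memoryless policies, and we keep only pooled one-step statistics. Suppose there are $O\ge2$ observations, $A\ge2$ actions and a known number $k\ge2$ of states behind each observation. For almost every such POMDP, $\Theta(kOA+k^2)$ generic behavior policies are necessary and sufficient to determine the partial model, and hence the return, of every memoryless policy. We find the exact number when $k-1\le A(O+1)$, and find it to within one when $A(O+1)$ divides $k-1$. For almost every POMDP we also describe all POMDPs with no more states that have the same partial models. They can disagree about the effect of changing a single action. If a known action ends the episode, they agree on the return of every policy that depends on past observations and actions. Finally, we give a polynomial-time reconstruction from exact partial models for generic POMDPs with $A\ge3$, and a finite-sample bound under revealing and coverage conditions.

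**Keywords:** Partial Observability, Identifiability, Off-Policy Evaluation

## 1. Introduction

A learned model is useful because it predicts the results of policies that have not been tried. Partial observability undermines this use. When several states share an observation, the fitted transition probabilities average over those states, with weights set by the data-collecting policy (Singh et al., 1994). Chaudhari et al. (2023) call the result a *partial model* and connect its policy-dependence to the critique of Lucas (1976). They remove the dependence by weighting each transition with the importance ratios of the preceding actions; Chaudhari et al. (2024) extend this to state abstractions.

That correction needs trajectories. Other methods for partially observed problems also use sequences longer than one transition. They include truncated weighting (Hu and Wager, 2023), proxy methods (Tennenholtz et al., 2020; Uehara et al., 2023), spectral learning (Azizzadenesheli et al., 2016) and maximum likelihood (Zhang and Jiang, 2025). Huang et al. (2018) identify uncontrolled hidden Markov models from pairs of observations, but need at least as many observations as states.

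Suppose instead that several hospitals follow different treatment policies and each releases only a table of transition counts and average rewards. The tables disagree because the patients' hidden states are distributed differently. We ask: *does the disagreement between partial models tell us what would happen under a new policy?*

For almost every POMDP of known size, however much aliasing it has, the answer is yes for memoryless policies. Theorem 5 describes exactly what the partial models leave undetermined. Theorem 7 gives the number of behavior policies required. Theorems 9 and 10 give algorithms under additional conditions. To our knowledge, this identification problem has not been solved before.

The closest earlier work describes the forward map. Müller and Montúfar (2022) show that visit frequencies are rational in a memoryless policy, with degrees bounded by the amount of aliasing. Dressler et al. (2024) describe the feasible frequencies by linear and rank-one constraints. We invert this map from its observable part.

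Theorem 5 is an analogue of the uniqueness of minimal linear systems (Kalman, 1963). Its known extension to noncommuting variables (Ball et al., 2005) does not apply here, because pooled counts lose the order of events. Our proof adapts the idea that a determinantal representation is determined by its cokernel (Beauville, 2000). Parameter counting in the manner of Sontag (2002) would call for order $k^2O^2A$ policies. Theorem 7 shows that the correct order is $kOA+k^2$.

## 2. Problem Setup

**Problem Setup:** A POMDP $M$ has $S$ states, $O\ge2$ observations and $A\ge2$ actions. The observation function $\Omega$ maps $k_o\ge1$ states to observation $o$. The initial distribution is a row vector $\mu$. Action $a$ has a nonnegative transition matrix $T_a$ with row sums below one, and the missing probability ends the episode. Rewards lie in $[0,1]$ and have mean $r_a(s)$.

A *policy* $\pi(a|o)$ is stationary and memoryless unless we say otherwise. Behavior policies give every action positive probability.

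Let $L_a=I-T_a$, and let $L(\pi)$ be the matrix whose row $s$ is $\sum_a\pi(a|\Omega(s))L_a(s,\cdot)$. The row vector $x^\pi$ of expected state visits is the unique solution of the *flow equations*
$$x^\pi L(\pi)=\mu. \tag{1}$$

Let $E$ be the $S\times O$ indicator matrix of $\Omega$, and put $\nu=\mu E$. The one-step predictions of the states form the matrix
$$C=\big[\,\mathbf 1,\ (T_aE)_a,\ (r_a)_a\,\big]\in\mathbb R^{S\times(1+q)},\qquad q=A(O+1).$$
Write $x^\pi(o)$ and $C_o$ for the entries and rows that belong to observation $o$, and define
$$y^\pi(o)=x^\pi(o)\,C_o .$$
We denote its coordinates by $y_0(o)$, $y_{a,o'}(o)$ and $y_a(o)$, in the order of the columns of $C$.

The **partial model** of $\pi$ has initial distribution $\nu$, transition probabilities $y_{a,o'}(o)/y_0(o)$ and mean rewards $y_a(o)/y_0(o)$, with $0/0=0$. For a behavior policy, this is the large-sample limit of the Markov model fitted to its data.

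**Lemma 1** *Given $\pi$, its partial model and $y^\pi$ determine each other. The return of $\pi$ in its own partial model equals its true return $J(\pi)$.*

The second statement is the on-policy property used by Chaudhari et al. (2023). From $n$ episodes of a known behavior policy, we estimate $y^\pi$ by dividing the pooled visit counts by $n$, and the pooled transition counts and reward totals by $n\pi(a|o)$. This estimate $\hat y$ is unbiased and ignores the order of the transitions.

**Notation:** We write $D=S(A-1)+1$. The functions $V^\pi$ and $Q^\pi$ are the usual values on hidden states. "Almost every POMDP" refers to Lebesgue measure on $(\mu,T,r)$ for fixed $\Omega$, and "generic" means the same.

## 3. Challenges Arising from the Absence of Trajectories

**Hidden Coordinates:** If $k_o>1+q$, then $C_o$ has a nonzero left kernel. Part of $x^\pi(o)$ then appears in no partial model. It can be inferred only from how the visible part changes with the policy.

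**Equivalent Flow Equations:** Multiplying (1) on the right by an invertible matrix changes the dynamics but leaves every $x^\pi$ unchanged. This is the classical ambiguity of simultaneous equations (Koopmans et al., 1950). It limits what any number of behavior policies can reveal.

**Proposition 2** *Let $\mu$ and all $T_a$ have positive entries. Suppose that $\Omega(s)=\Omega(s')$ and that, for some policy $\pi$ and action $a$,*
$$Q^\pi(s,a)-V^\pi(s)\ne Q^\pi(s',a)-V^\pi(s').$$
*Then another POMDP on the same states has the same partial model as $M$ under every policy, but gives a different return for playing $a$ at the first step and following $\pi$ afterwards.*

## 4. Our Approach: Inverting the Policy-Dependence

We treat the probabilities $\pi_{o,a}=\pi(a|o)$ as free complex variables, grouped into blocks $\pi_o=(\pi_{o,a})_a$. The following conditions play the roles that controllability and observability play for linear systems.

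**Definition 3** *$M$ is* reachable *if $\det L(\pi)$ and the entries of $\mu\operatorname{adj}L(\pi)$ have no nonconstant common factor. It is* observable *if, for every complex $\pi$ with all blocks nonzero, the only row vector $u$ satisfying $uL(\pi)=0$ and $u(o)C_o=0$ for all $o$ is $u=0$. It is* minimal *if it is both.*

A *stop action* is a designated action $a$ with $T_a=0$.

**Lemma 4** *For every $\Omega$, almost every POMDP is minimal. The same holds within the family of POMDPs with a stop action.*

For minimal POMDPs, the only ambiguities are the one in Section 3 and a change of basis within each observation.

**Theorem 5** *Let $M$ be minimal. Let $M'$ be any POMDP with the same observations and actions and at most $S$ states. The following are equivalent.*

1. *$M$ and $M'$ have the same partial models on a nonempty open set of policies.*
2. *They have the same number of states behind each observation, and there are invertible matrices $G$ and $K$, with $G$ block diagonal by observation, such that*
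$$L'_a=GL_aK\ \text{ for all } a,\qquad \mu'=\mu K,\qquad C'=GC .$$

**Corollary 6** *If the equivalent conditions of Theorem 5 hold and the two POMDPs share a stop action, then they give the same return to every policy that depends on the history of observations and actions.*

We now count behavior policies. Suppose that $k_o=k\ge2$ for all $o$. Say that $\pi_1,\dots,\pi_m$ are *sufficient* for $M$ if every POMDP with at most $k$ states per observation that matches these $m$ partial models also matches the partial model of every policy.

**Theorem 7** *Let $\lambda=\max\{1,(k-1)/q\}$.*

*(a) If $m\ge k+\lceil\lambda\rceil(D-k)+1$, then for almost every $M$, almost every choice of $m$ behavior policies is sufficient. When $\lambda=1$, this already holds for $m\ge D$.*

*(b) If $m<k+\lambda(D-k)$, then every fixed choice of $m$ behavior policies is insufficient for almost every $M$.*

The threshold is therefore exactly $D$ when $\lambda=1$, and it is known to within one whenever $\lambda$ is an integer. Since $SA/4\le D-k\le SA$, it always has order $SA+k^2$. Sufficient policies give consistent estimates.

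**Corollary 8** *Suppose that $\pi_1,\dots,\pi_m$ are sufficient for $M$, and that all row sums of the $T_a$ are at most $1-1/H$. Collect $n$ episodes per policy. Let $\hat M_n$ minimize $\sum_j\|y^{\pi_j}-\hat y_j\|_1$ over POMDPs with the same $\Omega$ and the same bound on row sums. Then $\sup_\pi|J(\pi;\hat M_n)-J(\pi;M)|\to0$ almost surely.*

With exact partial models and a suitable choice of behavior policies, linear algebra is enough.

**Theorem 9** *Let $A\ge3$, let $M$ be minimal, and let $S$ be known. There is a randomized algorithm that requests the exact partial models of at most $4S^2OA$ behavior policies, chosen in advance, and uses $\mathrm{poly}(S,O,A)$ arithmetic operations. With probability one it returns $\tilde\mu$, $\tilde C$ and an $S\times S$ matrix $\tilde L(\pi)$, linear in $\pi$, such that $y^\pi=\tilde\mu\tilde L(\pi)^{-1}\tilde C$ for every policy.*

All proofs are in the Appendix.

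## 5. Finite-Sample Evaluation

For $\alpha\in(0,1]$, call $M$ *$\alpha$-revealing* if $\|uC_o\|_1\ge\alpha\|u\|_1$ for all $o$ and $u$. This is a one-step form of a standard condition (Liu et al., 2022). Under it, we can evaluate a policy by weighting entire datasets, much as synthetic control weights entire units (Abadie et al., 2010).

Given a target policy $\pi$, solve the linear program
$$U(\pi)=\min_{w:\ \sum_jw_j=1}\ \sum_{o,a}\Big\|\sum_jw_j\big(\pi_j(a|o)-\pi(a|o)\big)\hat y_j(o)\Big\|_1+3\varepsilon\|w\|_1 ,$$
with $\varepsilon$ as in Theorem 10. Report $\hat J(\pi)=\sum_jw_j\hat J_j$, where $\hat J_j$ is the average return in dataset $j$.

Coverage is measured through the visit counts $z^\pi(s,a)=x^\pi(s)\pi(a|\Omega(s))$:
$$W(\pi)=\min\Big\{\|w\|_1:\ \textstyle\sum_jw_j=1,\ \sum_jw_jz^{\pi_j}=z^\pi\Big\},$$
with $W(\pi)=\infty$ if no such $w$ exists.

**Theorem 10** *Let $M$ be any $\alpha$-revealing POMDP whose row sums are at most $1-1/H$. Collect $n$ episodes from each of $m$ known policies with $\pi_j(a|o)\ge\eta$, and set*
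$$\varepsilon=\frac H\eta\sqrt{\frac{18\,mO(1+q)}{n\delta}} .$$
*With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$|\hat J(\pi)-J(\pi)|\le\frac H\alpha\,U(\pi)\le\frac{5H}{\alpha}\,W(\pi)\,\varepsilon .$$
*For almost every choice of $m\ge D$ behavior policies, $W$ is finite everywhere. Among the policies with all probabilities at least $\eta$, some choice of at most $D$ gives $W\le D$ on that whole class.*

Given $H$ and $\alpha$, the first bound can be computed from the data. The choice that achieves $W\le D$ depends on $M$, and a poor choice can make $W$ very large.

## 6. Conclusion

In a generic POMDP of known size, the partial models of finitely many behavior policies determine those of all memoryless policies. We have found how many are needed, and exactly which ambiguity remains. Outside the revealing case we prove identification and consistency but no statistical rate, and Theorem 9 assumes exact arithmetic. The exact threshold for $\lambda>1$ remains open.

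## References

A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *JASA*, 2010.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.

J. Ball, G. Groenewald, and T. Malakorn. Structured noncommutative multidimensional linear systems. *SIAM J. Control Optim.*, 2005.

A. Beauville. Determinantal hypersurfaces. *Michigan Math. J.*, 2000.

S. Chaudhari, P. S. Thomas, and B. C. da Silva. Learning models and evaluating policies with offline off-policy data under partial observability. 2023.

S. Chaudhari, A. Deshpande, B. C. da Silva, and P. S. Thomas. Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. *NeurIPS*, 2024.

M. Dressler, M. Garrote-López, G. Montúfar, J. Müller, and K. Rose. Algebraic optimization of sequential decision problems. *J. Symbolic Comput.*, 2024.

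Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.

K. Huang, X. Fu, and N. Sidiropoulos. Learning hidden Markov models from pairwise co-occurrences with application to topic modeling. *ICML*, 2018.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

R. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control*, 1963.

T. Koopmans, H. Rubin, and R. Leipnik. Measuring the equation systems of dynamic economics. *Cowles Commission Monograph 10*, 1950.

D. Lazard. Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations. *EUROCAL*, 1983.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

R. Lucas. Econometric policy evaluation: A critique. *Carnegie-Rochester Conference Series on Public Policy*, 1976.

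J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.

S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

G. Tennenholtz, U. Shalit, and S. Mannor. Off-policy evaluation in partially observable environments. *AAAI*, 2020.

M. Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*, 2023.

Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.

## Appendix A. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Write $|\pi_o|=\sum_a\pi_{o,a}$, which equals one for a policy. Multiplying (1) by $E$ gives
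$$|\pi_{o'}|\,y_0(o')-\sum_{o,a}\pi_{o,a}\,y_{a,o'}(o)=\nu(o'). \tag{2}$$
So $y^\pi$ determines $\nu$, and hence the partial model. Conversely, (2) says that $y_0$ solves the flow equations of the partial model. Their solution is unique because the row sums are below one. The partial model therefore determines $y_0$, and then all of $y^\pi$. Both returns equal $\sum_{o,a}\pi_{o,a}y_a(o)$. ∎

**Proof of Proposition 2.** Let $v$ be the row vector with $1$ at $s$, $-1$ at $s'$ and zeros elsewhere. Then $vE=0$. Put $K=I+\epsilon\mathbf 1v$, which is invertible and satisfies $KE=E$.

Define $M'$ by $L'_b=L_bK$ for every action $b$, $\mu'=\mu K=\mu+\epsilon v$, and $r'=r$. For small $\epsilon\ne0$ this is a POMDP with $C'=C$. It has the same $x^\pi$ as $M$ for every policy, and so the same partial models.

Its value function is $K^{-1}V^\pi$, so the advantage vector $g=r_a-L_aV^\pi$ is unchanged. Playing $a$ once and then following $\pi$ returns $J(\pi)+\mu g$ in $M$ and $J(\pi)+\mu'g$ in $M'$. The difference is $\epsilon(g(s)-g(s'))\ne0$. ∎

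## Appendix B. Algebraic Lemmas

These lemmas do not use positivity. They apply to any *system* $xL(\pi)=\mu$, $y=x\hat C$ of the following form:

- The coordinates of $x$ are divided into one or more blocks.
- The rows of $L(\pi)$ in block $o$ are linear in a group $\pi_o$ of $A\ge2$ variables.
- The determinant $f=\det L(\pi)$ is not the zero polynomial.
- The constant matrix $\hat C$ is block diagonal.

For a POMDP, $\hat C$ has blocks $C_o$. Definition 3 applies unchanged to systems. Reachability says that $f$ is the least common denominator of the rational functions $x_s$.

"Homogeneous" will mean homogeneous in each block of variables. The polynomial $f$ has degree $k_o$ in $\pi_o$. Each $x_s$ in block $o$ has *type $o$*, meaning degree $-1$ in $\pi_o$ and degree $0$ in the other blocks. A homogeneous rational function that vanishes on an open set of policies vanishes identically.

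Let $R=\mathbb C[\pi]$ and $\bar x=(x,1)$. Let $\Theta$ be the $(S+1)\times S$ matrix obtained by appending the row $-\mu$ to $L(\pi)$, so that $\bar x\Theta=0$. Define
$$\mathcal X=\{\bar xw:w\in R^{S+1}\},\qquad X_o=\operatorname{span}\{x_s:\Omega(s)=o\},\qquad \Psi=\operatorname{span}\{1,\ \pi_{\Omega(s),a}x_s\}.$$
Let $\mathcal Y\subseteq\mathcal X$ be the set of polynomial combinations of $1$ and the coordinates of $y$.

A homogeneous element of $\mathcal X$ can be written as $\bar xw$ with every term of its own degree. In particular, the elements of $\mathcal X$ of type $o$ are exactly those of $X_o$.

The first lemma is the familiar argument behind the Hilbert–Burch theorem.

**Lemma 11** *In a reachable system, if $w\in R^{S+1}$ and $\bar xw=0$, then $w=\Theta g$ for a unique $g\in R^S$. Consequently $\dim X_o=k_o$ and $\dim\Psi=D$, and every linear relation among the generators of $\Psi$ is a constant combination of the flow equations.*

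**Proof.** Over $\mathbb C(\pi)$ the matrix $\Theta$ has rank $S$, so $w=\Theta g$ for a unique rational $g$. By Cramer's rule, multiplying $g$ by any maximal minor of $\Theta$ gives a polynomial vector. Up to sign, these minors are $f$ and the entries of $\mu\operatorname{adj}L$. They have no common factor, so $g$ is polynomial.

If the terms of $\bar xw$ all have one degree, then $g$ has that degree by uniqueness. For a relation of type $o$ this forces $g=0$. For a relation of degree zero it forces $g$ to be constant. Hence $\dim\Psi=SA+1-S$. ∎

**Lemma 12** *In a reachable system, let $\sigma,\tau$ be independent linear forms in $\pi_o$. Let $\varphi$ be a homogeneous rational function with $\sigma\varphi,\tau\varphi\in\mathcal X$. Then $\varphi\in\mathcal X$ provided that either*

*(i) $\Theta$ has rank $S$ at some point where $\sigma=\tau=0$, or*

*(ii) $A=2$ and $\varphi$ has degree at least $-1$ in $\pi_o$.*

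**Proof.** Write $\sigma\varphi=\bar xw$ and $\tau\varphi=\bar xw'$ homogeneously. By Lemma 11, $\tau w-\sigma w'=\Theta g$, where $g$ is polynomial and has the degree of $\sigma\tau\varphi$.

The vector $g$ vanishes on the linear space $\{\sigma=\tau=0\}$. In case (i), this is because $\Theta g=0$ there and $\Theta$ is injective on a dense subset. In case (ii), the space is $\{\pi_o=0\}$ and $g$ has positive degree in $\pi_o$.

Hence $g=\tau g_1-\sigma g_2$ for polynomial vectors $g_1,g_2$, and
$$\tau(w-\Theta g_1)=\sigma(w'-\Theta g_2).$$
So $w-\Theta g_1=\sigma w''$ with $w''$ polynomial. Multiplying by $\bar x$ gives $\varphi=\bar xw''$. ∎

An *$N$-monomial* is a monomial of degree $N$ in every block.

**Lemma 13** *In a reachable system, let $\varphi$ have type $o$. If $h\varphi\in\mathcal X$ for every $N$-monomial $h$, then $\varphi\in X_o$.*

**Proof.** Choose two independent linear forms in each block. If $A\ge3$, choose them to vanish at a point where $f\ne0$.

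Consider products $h$ of these forms that have degree at most $N$ in each block. If every degree is $N$, then $h\varphi\in\mathcal X$ by hypothesis. Otherwise, apply Lemma 12 to $h\varphi$ in a block where $h$ has degree below $N$. Downward induction on the total degree of $h$ gives $\varphi\in\mathcal X$, and so $\varphi\in X_o$. ∎

**Lemma 14** *In an observable system there is an $N$ such that $hx_s\in\mathcal Y$ for all $s$ and all $N$-monomials $h$. For a single block of three variables, $N=3S$ works. If the system is also reachable, then $f$ divides every polynomial $p$ for which $py$ is polynomial.*

**Proof.** We have $x[L(\pi),\hat C]=(\mu,y)$. By Cramer's rule, $\Delta x_s\in\mathcal Y$ for every $S\times S$ minor $\Delta$ of $[L(\pi),\hat C]$.

By observability, these minors vanish simultaneously only where some block $\pi_o$ is zero. By the Nullstellensatz, their ideal contains a power of every product $\prod_o\pi_{o,a_o}$. It therefore contains all $N$-monomials when $N$ is large.

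For three variables we use Macaulay's bound (see Lazard, 1983): if ternary forms of degree at most $S$ have no common zero except the origin, then their ideal contains every form of degree at least $3S-2$.

Finally, if $py$ is polynomial, then so is $phx_s$ for every $N$-monomial $h$. Two such monomials can be chosen coprime, so $px_s$ is polynomial. Reachability gives $f\mid p$. ∎

## Appendix C. Proofs of Lemma 4, Theorem 5 and Corollary 6

Fix an $S\times(S-O)$ matrix $F$ such that $[E,F]$ is invertible. Once $C$ and $\nu$ are fixed, the remaining free parameters of a POMDP are the entries of the $L_aF$ and of $\mu F$.

**Proof of Lemma 4.** *Reachability.* We first show that this condition is Zariski open. Given a reachable system, choose a linear combination $h$ of the entries of $\mu\operatorname{adj}L$ that is coprime to $f$. Choose a two-dimensional subspace that meets $\{f=h=0\}$ only at the origin. The resultant of the two restricted binary forms is a polynomial in the parameters. It is nonzero at the given system, and its nonvanishing implies reachability.

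It remains to give one example. Take $\mu$ positive and all $T_a$ diagonal, with the forms $L(\pi)_{ss}$ pairwise nonproportional. This is possible with or without a stop action. Then $x_s=\mu_s/L(\pi)_{ss}$, and the least common denominator is $f$.

*Observability.* Each $C_o$ contains the column $\mathbf 1$ and at least $A-1$ free reward columns. So, for almost every $C$, its left kernel $N_o$ has dimension at most $\max\{k_o-A,0\}$. Fix such a $C$.

A failure of observability gives a nonzero array $z(s,a)=u(s)\pi_{\Omega(s),a}$, with every $u(o)\in N_o$, such that $\sum_az(\cdot,a)L_a=0$. Up to scale, arrays of this product form make up a variety of dimension at most
$$\sum_{o:\,N_o\ne0}(\dim N_o+A-1)-1\le S-O-1 .$$
An array supported on a stop action cannot solve the equation, since that action has $L_a=I$. Every other nonzero array imposes $S-O$ independent affine conditions on the free matrices $L_aF$. The parameters that admit a solution therefore lie in a proper algebraic subset. Fubini's theorem completes the proof. ∎

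**Proof of Theorem 5.** Assume statement 2. Since $G$ is block diagonal, $L'(\pi)=GL(\pi)K$. Hence $x'=xG^{-1}$ and $y'=y$, and Lemma 1 gives statement 1.

Now assume statement 1. Then $y'=y$ as rational functions, so $\mathcal Y\subseteq\mathcal X'$.

Let $p$ be the least common denominator of the coordinates of $x'$. Then $py$ is polynomial, so Lemma 14 gives $f\mid p$. Also $p\mid f'$. Comparing degrees gives $k_o\le k'_o$ for all $o$. Since $M'$ has at most $S$ states, equality holds throughout. Thus $p$ is proportional to $f'$, which means that $M'$ is reachable.

By Lemma 14, $hx_s\in\mathcal X'$ for every $N$-monomial $h$. Lemma 13, applied to $M'$, gives $x_s\in X'_{\Omega(s)}$. Hence $x=x'G$ for a block diagonal $G$. By Lemma 11, both $x(o)$ and $x'(o)$ have linearly independent coordinates. It follows that $G$ is real and invertible, and that $y=y'$ implies $C'=GC$.

Finally, $x'GL(\pi)=\mu$ is a list of $S$ linear relations among the generators of $\Psi'$. By Lemma 11 there is a constant matrix $K_1$ with $GL_a=L'_aK_1$ and $\mu=\mu'K_1$. It is invertible because $f\ne0$. Take $K=K_1^{-1}$. ∎

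**Proof of Corollary 6.** For the stop action, $L_a=L'_a=I$, so $K=G^{-1}$. Therefore
$$T'_a=GT_aG^{-1},\qquad \mu'=\mu G^{-1},\qquad r'_a=Gr_a .$$
The matrix $G$ commutes with the diagonal projection $P_o$ onto the states of observation $o$. So the two POMDPs agree on every product
$$\mu P_{o_0}T_{a_0}P_{o_1}\cdots T_{a_{t-1}}P_{o_t}r_{a_t}.$$
The return of a history-dependent policy is the sum of these products, weighted by its action probabilities. ∎

## Appendix D. Proofs of Theorem 7 and Corollary 8

We repeatedly use one elementary fact. On a space of rational functions of dimension at most $m$, evaluation at almost every $m$-tuple of points is injective. This holds because each new generic point reduces a nonzero kernel.

By Lemma 4, we may assume that $M$ is reachable and has positive entries, and that every $C_o$ has maximal rank.

### D.1 The case $k-1\le q$

Here every $C_o$ has rank $k$.

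**Sufficiency.** Take $D$ generic policies. Evaluation at them is injective on $\Psi$. So for every policy $\pi$ there are real weights $w$ with $\psi(\pi)=\sum_jw_j\psi(\pi_j)$ for all $\psi\in\Psi$. These weights satisfy $y^\pi=\sum_jw_jy^{\pi_j}$ and
$$\sum_jw_j=1,\qquad \sum_jw_j\big(\pi_j(a|o)-\pi(a|o)\big)y^{\pi_j}(o)=0\quad\text{for all }o,a. \tag{3}$$

Let $M'$ have at most $k$ states per observation and match the $D$ partial models. Since $\dim X_o=k\le D$, the vectors $y^{\pi_j}(o)$ span a space of dimension $k$. Hence $C'_o$ also has full row rank, and (3) remains true with $x'^{\pi_j}(o)$ in place of $y^{\pi_j}(o)$. It follows that
$$\Big(\sum_jw_jx'^{\pi_j}\Big)L'(\pi)=\sum_jw_j\,x'^{\pi_j}L'(\pi_j)=\mu' .$$
So $x'^\pi=\sum_jw_jx'^{\pi_j}$, and therefore $y'^\pi=y^\pi$.

**Necessity.** If $m<D$, some nonzero real function
$$\psi=\sum_{s,a}c_a(s)\,\pi_{\Omega(s),a}\,x_s-c_0\in\Psi$$
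vanishes at every $\pi_j$. Take a nonzero row vector $v$ with $vE=0$. Put $L'_a=L_a+\epsilon c_av$ and $\mu'=\mu+\epsilon c_0v$, and keep the rewards. For small $\epsilon\neq0$ this is a POMDP with $C'=C$, and
$$(x^\pi-x'^\pi)L'(\pi)=\epsilon\,\psi(\pi)\,v .$$
The partial models agree at every $\pi_j$. Since the $C_o$ have full row rank, they differ wherever $\psi(\pi)\ne0$.

### D.2 The case $k-1>q$

Put $m_1=k+\lceil\lambda\rceil(D-k)$ and $\rho=Oq\,\big(k+\lambda(D-k)\big)$.

**Step 1: a normal form.** Partition $\{1,\dots,k-1\}$ into nonempty groups $I_1,\dots,I_q$ of sizes $\ell_i\le\lceil\lambda\rceil$. Number the coordinates of $y(o)$ from $0$ to $q$. Since $C_o$ has full column rank, an invertible change of coordinates from $x(o)$ to $u(o)=(u_0(o),\dots,u_{k-1}(o))$ gives
$$y_0(o)=u_0(o),\qquad y_i(o)=\sum_{j\in I_i}u_j(o). \tag{4}$$
Multiplying (1) by $[E,F]$ splits it into the $O$ equations (2) and $O(k-1)$ *hidden equations*
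$$\sum_{o,a}\pi_{o,a}\,u(o)B_{o,a}=\beta . \tag{5}$$

For fixed $C$ and $\nu$, the tuple $b=(B,\beta)$ is a linear reparametrization of the remaining parameters. Equations (2), (4) and (5) define a rational function $y=Y(b,\pi)$, which does not depend on $C$. We fix $\nu$ and prove both claims for almost every $b$. Fubini's theorem then gives them for almost every $M$.

Let $\Phi_m(b)=(Y(b,\pi_1),\dots,Y(b,\pi_m))$. We will show that the generic rank of its derivative in $b$ is at most $\rho$ for every $m$, and equals $\rho$ for $m=m_1$. A generic rank is the maximum rank over all parameter values, so we may use values of $b$ that do not come from a POMDP.

**Step 2: the rank is at most $\rho$.** Let $b$ be reachable. Differentiate (2) and (5) with respect to $b$. The variation $\dot u$ solves the same equations, with right-hand sides zero in (2) and arbitrary elements of $\Psi$ in (5). So the variations form a space of dimension $O(k-1)D$.

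This space contains every $\dot u$ for which each $\dot u(o)$ has entries in $X_o$ and is sent to zero by (4). Such variations form a subspace of dimension $Ok(k-1-q)$. Hence the functions $\dot y$ form a space of dimension at most
$$O(k-1)D-Ok(k-1-q)=\rho .$$

**Step 3: a system that attains $\rho$.** Number the actions $0,\dots,A-1$, and define
$$\sigma_j(\pi_o)=\sum_a(j+1)^a\,\pi_{o,a}\qquad(0\le j\le k-1).$$
These forms are pairwise nonproportional, and $\sigma_0=|\pi_o|$. Take the hidden equations
$$\sigma_j(\pi_o)\,u_j(o)-c_j\,\sigma_0(\pi_o)\,y_i(o)=1\qquad(j\in I_i), \tag{6}$$
where the constants $c_j$ are distinct and sufficiently small.

We check that this system is reachable. By openness it is enough to do so at $c=0$. There $u_j(o)=1/\sigma_j(\pi_o)$ for $j\ge1$, and
$$u_0(o')=\frac{\nu(o')+\sum_{o,a}\pi_{o,a}\,y_{a,o'}(o)}{\sigma_0(\pi_{o'})}.$$
The numerator is a sum of functions of separate blocks, and it has poles in $\pi_o$ for $o\ne o'$. So it does not vanish identically on $\{\sigma_0(\pi_{o'})=0\}$. The least common denominator therefore contains all $Ok=S$ forms $\sigma_j(\pi_o)$, which proves reachability.

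Differentiating (6), dividing by $\sigma_j$ and summing over a group gives
$$\Big(1-\sigma_0\sum_{j\in I_i}\frac{c_j}{\sigma_j}\Big)\dot y_i(o)=\sum_{j\in I_i}\frac{\psi_{o,j}}{\sigma_j},$$
where the $\psi_{o,j}\in\Psi$ can be chosen independently. Thus the $Oq$ functions $\dot y_i(o)$ with $i\ge1$ vary independently. Up to a fixed nonzero factor, each ranges over
$$\mathcal V_{o,i}=\sum_{j\in I_i}\Psi/\sigma_j(\pi_o).$$

We claim that $\dim\mathcal V_{o,i}=k+\ell_i(D-k)$. Suppose that $\sum_{j\in I_i}\varphi_j=0$ with every $\sigma_j\varphi_j\in\Psi$. Then, for each $j$,
$$\sigma_j\varphi_j\in\mathcal X\qquad\text{and}\qquad\Big(\prod_{j'\in I_i\setminus\{j\}}\sigma_{j'}\Big)\varphi_j\in\mathcal X .$$
We remove the factors $\sigma_{j'}$ one at a time, applying Lemma 12 to the pair $(\sigma_j,\sigma_{j'})$. If $A=2$, condition (ii) holds.

If $A\ge3$, we verify condition (i). Let $\pi_o$ be the coefficient vector of the polynomial $(t-j-1)(t-j'-1)$, and let the other blocks be uniform. At this point, $\sigma_j(\pi_o)$ and $\sigma_{j'}(\pi_o)$ are the only forms that vanish. A left null vector $(u,\theta)$ of $\Theta$ solves (2) and (6) with their right-hand sides multiplied by $\theta$. We solve these equations in turn:

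- Equations $j$ and $j'$ of block $o$ read $-c_j\sigma_0y_i(o)=\theta=-c_{j'}\sigma_0y_i(o)$. So $y_i(o)=\theta=0$.
- The other coordinates of this group then vanish, and $u_j(o)+u_{j'}(o)=0$.
- All other groups vanish, because their forms are nonzero and $c$ is small.
- Equation (2) gives $u_0=0$.

The left null space is one-dimensional, so $\Theta$ has rank $S$, as required.

Hence $\varphi_j\in\mathcal X$. Since it has type $o$, it lies in $X_o$. Conversely, any elements of $X_o$ that sum to zero give such a relation. The map $\Psi^{\ell_i}\to\mathcal V_{o,i}$ therefore has a kernel of dimension $(\ell_i-1)k$, which proves the claim.

These dimensions sum to $\rho$, and each is at most $m_1$. Evaluation at $m_1$ generic policies is injective on every $\mathcal V_{o,i}$. So the derivative of $\Phi_{m_1}$ has rank $\rho$.

**Step 4: sufficiency.** The maps $\Phi_{m_1}$ and $\Phi_{m_1+1}$ have the same generic rank. In characteristic zero, the transcendence degree of a family of rational functions equals the generic rank of its Jacobian. Hence each coordinate $Z$ of $Y(b,\pi)$ satisfies an identity
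$$\sum_{i=0}^{d}P_i\big(\Phi_{m_1}(b),\pi_1,\dots,\pi_{m_1},\pi\big)\,Z(b,\pi)^i=0 . \tag{7}$$
Here the $P_i$ are polynomials, and the leading coefficient is not identically zero after the substitution. The identity holds wherever the flow equations are nonsingular. For almost every $(b,\pi_1,\dots,\pi_{m_1})$, the leading coefficient remains a nonzero polynomial in $\pi$.

Let $M'$ match the first $m_1$ partial models. Add unvisited states so that it has exactly $k$ states per observation. The vectors $y^{\pi_j}(o)$ span $\mathbb R^{1+q}$, because $\dim X_o=k\le m_1$. So each $C'_o$ has full column rank. Therefore $M'$ has the normal form of Step 1, with the same $\nu$ and some parameter $b'$.

Since $\Phi_{m_1}(b')=\Phi_{m_1}(b)$, the rational function $Z(b',\cdot)$ is a root of the same nonzero polynomial (7). Only finitely many functions $Y(b',\cdot)$ are therefore possible. Almost every additional policy distinguishes them, which proves (a).

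**Step 5: necessity.** Fix $m<k+\lambda(D-k)$ policies. By (2), $y_0$ is determined by the other coordinates of $y$. So the derivative of $\Phi_m$ has rank at most $mOq<\rho$.

For almost every $b$ this rank is locally constant. The level set of $\Phi_m$ through $b$ is then locally a manifold of codimension less than $\rho$. For almost every $b$, Step 3 also supplies $m_1$ policies whose data map has rank $\rho$ at $b$. That map cannot be constant on the level set in any neighborhood of $b$.

Nearby parameters define POMDPs, since $M$ has positive entries. One of them matches the given $m$ partial models and differs on another. This proves (b). ∎

**Proof of Corollary 8.** The class of POMDPs in the statement is compact. On it, $y^\pi$ and $J(\pi)$ are jointly continuous in the POMDP and the policy. Almost surely $\hat y_j\to y^{\pi_j}$, so every limit point of $\hat M_n$ matches the $m$ partial models. By sufficiency and Lemma 1, it has the same returns as $M$. Uniform continuity gives the claim. ∎

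## Appendix E. Proof of Theorem 9

By homogeneity and Lemma 1, one partial model gives $y$ at any vector $\pi$ with positive entries, after normalizing its blocks.

Draw $v_0,\dots,v_{OA-1}$ independently and uniformly from $(0,1)^{OA}$. For each $i\ge2$, restrict the system to
$$\pi=t_0v_0+t_1v_1+t_2v_i .$$
The following hold almost surely:

- The vectors $v_i$ form a basis.
- No nonzero complex $t$ makes a block $\pi_o$ vanish, because $A\ge3$.
- The maximal minors of $\Theta$ have no common nonzero root on $\operatorname{span}(v_0,v_1)$, because their common zeros have codimension at least two.

Each restriction is therefore a minimal system with one block of three variables. Their common restriction to $t_2=0$ is reachable. For each $i$, we solve three linear problems of polynomial size.

**Finding the denominator.** Evaluate $y$ on a $2S\times2S$ grid of positive points $(1,t_1,t_2)$. Find a form $\tilde f$ of degree $S$ with $\tilde f(1,0,0)=1$, and a vector $\tilde g$ of forms of degree $S-1$, such that $\tilde fy=\tilde g$ on the grid.

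The forms $\tilde f\cdot(fy)-f\tilde g$ have degree $2S-1$ and vanish on the grid, so they vanish identically. By Lemma 14, the unique solution has $\tilde f=f/f(v_0)$.

**Finding the hidden coordinates.** Compute the space of forms $p$ of degree $S-1$ such that $hp$ lies in the ideal $(\tilde f,\tilde g)$ for every monomial $h$ of degree $3S$. By Lemmas 13 and 14, this space is $\tilde f\cdot\operatorname{span}\{x_s\}$.

By Lemma 11, setting $t_2=0$ maps it bijectively onto the binary forms of degree $S-1$. Choose the basis that restricts to the monomials, and divide it by $\tilde f$. The result is $\tilde x=xG$ for an invertible matrix $G$. This matrix does not depend on $i$, because it is fixed by the restriction to $t_2=0$.

**Finding the equations.** Put $\tilde\mu=\tilde x(v_0)$ and $\tilde L(v_0)=I$. Solve
$$\tilde x\,\big(t_0I+t_1\tilde L(v_1)+t_2\tilde L(v_i)\big)=\tilde\mu,\qquad y=\tilde x\tilde C .$$
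By Lemma 11, the unique solutions are $\tilde L(v)=G^{-1}L(v)L(v_0)^{-1}G$ and $\tilde C=G^{-1}\hat C$.

The $v_i$ form a basis, so linearity gives $\tilde L(\pi)$ for every $\pi$. Substitution yields
$$\tilde\mu\tilde L(\pi)^{-1}\tilde C=\mu L(\pi)^{-1}\hat C=y^\pi .$$
∎

## Appendix F. Proof of Theorem 10

**Estimation error.** An episode of length $\tau$ contributes a vector of $\ell_1$ norm at most $3\tau/\eta$ to $n\hat y_j$, and $\mathbb E\tau^2\le2H^2$. There are $O(1+q)$ coordinates, so
$$\mathbb E\|\hat y_j-y^{\pi_j}\|_1^2\le\frac{18\,O(1+q)H^2}{\eta^2n}.$$
By Markov's inequality and a union bound, all $m$ errors are at most $\varepsilon$ with probability at least $1-\delta$. We work on this event, on which also $|\hat J_j-J(\pi_j)|\le\varepsilon$.

**Evaluation error.** Let $\hat\Delta(w)$ be the first term in the linear program, and let $\Delta(w)$ be the same expression with $y^{\pi_j}$ in place of $\hat y_j$. Then $|\hat\Delta(w)-\Delta(w)|\le2\varepsilon\|w\|_1$.

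When $\sum_jw_j=1$, the performance difference identity (Kakade and Langford, 2002) gives
$$\sum_jw_jJ(\pi_j)-J(\pi)=\sum_{s,a}Q^\pi(s,a)\sum_jw_j\big(\pi_j(a|\Omega(s))-\pi(a|\Omega(s))\big)x^{\pi_j}(s).$$
Since $0\le Q^\pi\le H$ and $M$ is $\alpha$-revealing, the right-hand side is at most $H\Delta(w)/\alpha$ in absolute value. For the minimizing $w$, therefore,
$$|\hat J(\pi)-J(\pi)|\le\varepsilon\|w\|_1+\frac H\alpha\big(\hat\Delta(w)+2\varepsilon\|w\|_1\big)\le\frac H\alpha\,U(\pi).$$
Weights that attain $W(\pi)$ have $\Delta(w)=0$. Hence $U(\pi)\le5\varepsilon W(\pi)$.

**Coverage.** The vectors $(z^\pi,1)$ satisfy the $S$ independent flow equations, so they span a space of dimension at most $D$. Almost every $D$ of them span it, which makes $W$ finite.

For the compact class of policies with probabilities at least $\eta$, choose vectors $(z^{\pi_j},1)$ of maximal volume within the span of that class. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every vector of the class is a combination of them with coefficients in $[-1,1]$. The last coordinate forces these coefficients to sum to one, so $W\le D$. ∎
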